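# Sharp Accuracy Exponents for the *Tolerance* Stopping Times of Stochastic Gradient Descent with Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative methods are commonly stopped once the step, or the change in the objective, falls below a tolerance $\varepsilon$. Stopping time convergence rates bound the resulting error by a function of the stopping time, but do not say how large that time is. We determine the accuracy that the two rules deliver for the stochastic momentum method of Feng, Jiang, Wang and Ying, in the worst case over smooth convex objectives on $\mathbb R^d$ with nondegenerate additive noise. The objective rule gives error $\varepsilon^{1/5+o(1)}$. For the step rule the exponent is $1/4$ if $d=1$, $1/3$ if $d=2$, and $(2d-2)/(4d-3)$ if $d\ge3$. All exponents are sharp, and we also find them when the test must pass several times in a row. The main tool is an anti-concentration lemma for momentum on an arbitrary smooth convex objective.

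## 1 Introduction

The user of a stochastic optimizer often chooses only a tolerance, and the run ends when progress falls below it. This led Feng, Jiang, Wang and Ying [7] to prove convergence rates that hold at every stopping time. Such a rate is informative only if the stopping time is large. A momentum method oscillates, however, and near a turning point it can appear to have converged. We determine how much accuracy this costs.

### 1.1 The Tolerance Perspective

Fix a tolerance $\varepsilon>0$ and a *patience* $m\ge1$. The *step rule* and the *value rule* are

$$
\begin{aligned}
\tau^x&=\min\{k\ge m+1:\ \|x_j-x_{j-1}\|\le\varepsilon\ \text{ for } k-m<j\le k\},\\
\tau^f&=\min\{k\ge m+1:\ |f(x_j)-f(x_{j-1})|\le\varepsilon\ \text{ for } k-m<j\le k\}.
\end{aligned}
$$

For $m=1$ these are the two rules displayed at the start of [7]. We omit the test at $j=1$, since the method sets $x_1=x_0$. Taking $m>1$ is a common safeguard against accidental termination.

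### 1.2 State-of-the-Art Results and Limitations

For stochastic gradient descent with momentum (SGDM, stated in (2) below), Theorem 1 of [7] gives, with probability at least $1-2\beta$,

$$
f(x_\tau)-f^*\lesssim\Big(1+\log\frac1\beta\Big)\frac{\log(\tau+2)}{\sqrt{\tau+1}}.\tag{1}
$$

Li, Chen and Wang [9] later found the exact time-uniform frontier for plain SGD. Other recent work designs new stopping rules that carry a certificate [1, 2]. None of these results bounds $\tau^x$ or $\tau^f$ from below.

The steps of SGDM have length about $1/k$. This suggests that $\tau^x\approx1/\varepsilon$, so that (1) gives error about $\sqrt\varepsilon$. But the rule reacts to the first short step, which can come much earlier.

> **(Q)** *What accuracy does the tolerance $\varepsilon$ guarantee under each rule? How does the answer depend on the dimension, and does patience help?*

### 1.3 Our results

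Fix $d,m\ge1$ and $L,R>0$. Let $\mathcal F$ be the set of pairs $(f,x_0)$ such that $f:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth and has a minimizer within distance $R$ of $x_0$. Define

$$
a^f=\frac{m}{4m+1},\qquad
a^x=\begin{cases}m/(3m+1),&d=1,\\ 1/3,&d=2,\\ (2d-2)/(4d-3),&d\ge3.\end{cases}
$$

**Theorem 1.** *Run SGDM with a fixed noise law satisfying Assumption 1 below (additive, sub-Gaussian, with a bounded density). Let $(\tau,a_*)$ be either $(\tau^f,a^f)$ or $(\tau^x,a^x)$.*

*(i) For every $0<a<a_*$,*
$$\lim_{\varepsilon\to0}\ \sup_{\mathcal F}\ \mathbb P\big(f(x_\tau)-f^*>\varepsilon^a\big)=0.$$

*(ii) If the noise is isotropic Gaussian, then for every $a>a_*$,*
$$\liminf_{\varepsilon\to0}\ \sup_{\mathcal F}\ \mathbb P\big(f(x_\tau)-f^*>\varepsilon^a\big)>0.$$

Some nondegeneracy of the noise is necessary.

**Proposition 1.** *Let $d=m=1$ and let the gradients be exact. There are an instance in $\mathcal F$ and a constant $c>0$ such that both rules give $f(x_\tau)-f^*\ge c$ for all sufficiently small $\varepsilon$.*

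| Rule | Dimension | From (1) and a one-step bound (Section 3) | This work (sharp) |
|---|---|---|---|
| Value | any | $1/6$ | $1/5$ |
| Step | $d=1$ | $1/5$ | $1/4$ |
| Step | $d=2$ | $1/4$ | $1/3$ |
| Step | $d\ge3$ | $d/(3d+2)$ | $(2d-2)/(4d-3)$ |

*Table 1: Exponents of $\varepsilon$ in the error at termination, for $m=1$. Larger is better.*

**Remark 1.** The prediction $\sqrt\varepsilon$ fails in every fixed dimension, and its exponent is approached only as $d\to\infty$. No fixed patience improves the exponent of the step rule when $d\ge2$. No fixed patience brings the exponent of the value rule up to $1/4$.

Part (i) rests on the following lemma. Write $v_k=x_k-x_{k-1}$.

**Lemma 1 (Anti-concentration).** *Let Assumption 1 hold and fix $\theta>0$. For all large $N$ and every instance in $\mathcal F$, there are events $\Omega_k\in\sigma(x_0,\dots,x_k)$, $2\le k\le N$, such that for every Borel set $B\subset\mathbb R^d\times\mathbb R^d$,*

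$$
\mathbb P\big(\Omega_k,\ (x_{k-1},v_k)\in B\big)\le N^\theta k^d\,\sup_x\operatorname{vol}\{v:(x,v)\in B\}.
$$

*Moreover, $\mathbb P(\bigcap_k\Omega_k)\to1$ as $N\to\infty$, uniformly over $\mathcal F$.*

**Remark 2.** Since $\|v_k\|=O(1/k)$ in probability, the power $k^d$ cannot be reduced. The last noise term alone gives about $k^{3d/2}$. The lemma shows that no convex objective can undo the randomness that momentum accumulates from earlier steps.

### 1.4 Highlight of Contributions

To our knowledge, Theorem 1 is the first sharp conversion of a tolerance into an accuracy for a stochastic momentum method under these rules. It supplies the information about $\tau$ that (1) leaves open.

Lemma 1 needs neither strong convexity nor a quadratic approximation of $f$. Its proof treats the law of the iterates as a gas. An entropy argument shows that the gas has a wide spread of velocities at a typical position. An inequality from fluid dynamics then forces it to fill a sublevel set of $f$.

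**Paper Organization.** Section 2 contains the proofs. Section 3 derives the baseline in Table 1, and Section 4 discusses related work. Auxiliary lemmas are in the appendix.

## 2 Main Results

The method of [7] starts from $x_1=x_0$ and iterates

$$
x_{k+1}=x_k+\frac{k}{k+2}(x_k-x_{k-1})-\frac{\alpha_k}{k+2}\,g_k,\qquad \alpha_k=\frac1{2L\sqrt k\,\log(k+2)}.\tag{2}
$$

**Assumption 1.** We have $g_k=\nabla f(x_k)+\xi_k$. The $\xi_k$ are i.i.d., have mean zero and a bounded density, and satisfy $\mathbb E\exp(\|\xi_k\|^2/\sigma^2)\le e$ for some $\sigma>0$.

We translate so that $x^*=0$ and $f^*=0$. The constants $c,C$, and those in $\lesssim$ and $\asymp$, may depend on $d,m,L,R$, the noise law and fixed exponents. They never depend on the instance. We use three properties of (2).

**(P1) Confinement.** Put $\varphi_k=x_k+kv_k$ and

$$\mathcal E(k)=\|\varphi_{k+1}\|^2+\frac{\sqrt{k+1}}{L\log(k+2)}f(x_k).$$

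It is shown in [7, Lemma 2 and Section 2.1] that

$$\mathcal E(k)-\mathcal E(k-1)\le4\alpha_k^2\|\xi_k\|^2-2\alpha_k\langle\xi_k,\varphi_k\rangle .$$

Hence $\mathcal E(k)+4\sigma^2\sum_{j>k}\alpha_j^2$ is a nonnegative supermartingale with initial value at most $C$. Also, $x_k$ is the average of $x_0,\varphi_1,\dots,\varphi_k$. Therefore

$$
\mathbb E\|x_k\|^2\lesssim1,\qquad \mathbb E\|v_k\|^2\lesssim k^{-2},\qquad \mathbb Ef(x_k)\lesssim k^{-1/2}\log(k+2).\tag{3}
$$

By Ville's inequality, $\mathcal C_N=\{\sup_k\mathcal E(k)\le\log N\}$ has probability $1-O(1/\log N)$. For large $N$, on this event,

$$
\|x_k\|\le\log N,\qquad \|v_k\|\le\frac{\log N}{k},\qquad f(x_k)\le\frac{L\log N\,\log(k+2)}{\sqrt k}\qquad(k\ge1).\tag{4}
$$

In particular, both stopping times are almost surely finite.

**(P2) Volume preservation.** Put $\mu_k=k(k+1)$, $\gamma_k=(k+1)\alpha_k$ and $p_k=\mu_kv_k$. Then (2) becomes

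$$
p_{k+1}=p_k-\gamma_k(\nabla f(x_k)+\xi_k),\qquad x_{k+1}=x_k+p_{k+1}/\mu_{k+1}.\tag{5}
$$

For fixed $\xi_k$, both updates are shears and preserve Lebesgue measure. Write $S_k=(x_k,p_k)$. If $G\in\sigma(S_j)$ and the measure $\mathbb P(G,\,S_j\in\cdot)$ has density at most $M$, then so does $\mathbb P(G,\,S_k\in\cdot)$ for every $k\ge j$.

**(P3) One-step density.** For $k\ge2$, given $x_0,\dots,x_{k-1}$, the step $v_k$ is a translate of $-\alpha_{k-1}\xi_{k-1}/(k+1)$. Its conditional density is thus $O((k^{3/2}\log k)^d)$. In particular, $S_3$ has density at most $C$. By (P2), so does every $S_k$ with $k\ge3$.

### 2.1 An Entropy Analysis

Define the convex body

$$K_n=\{x:\ \|x\|\le1,\ f(x)\le n^{-1/2}\}.$$

By convexity, for $\Lambda\ge1$,

$$
\{x:\|x\|\le\Lambda,\ f(x)\le\Lambda n^{-1/2}\}\subset\Lambda K_n.\tag{6}
$$

Let $h$ denote differential entropy. The entropies below are finite by (3) and (P3). We use repeatedly that conditioning reduces entropy and that Gaussians maximize entropy for a given covariance.

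**Lemma 2.** *For all large $n$, we have $h(S_{2n})\ge\log(n^d\operatorname{vol}K_n)-C\log\log n$.*

*Proof.* **Step 1: the velocity is spread out, given the position.** The entropy power inequality [5, Chapter 17] states that

$$e^{2h(Y+Y')/d}\ge e^{2h(Y)/d}+e^{2h(Y')/d}$$

for independent random vectors $Y,Y'$ in $\mathbb R^d$. Apply it conditionally on $x_k$, and average using the convexity of $u\mapsto\log(e^u+c)$. Since shears preserve entropy,

$$
\begin{aligned}
h(S_{k+1})-h(S_k)&=h(p_k-\gamma_k\xi_k\mid x_k)-h(p_k\mid x_k)\\
&\ge\frac d2\log\Big(1+c\gamma_k^2e^{-2h(p_k\mid x_k)/d}\Big).
\end{aligned}\tag{7}
$$

So $h(S_k)$ is increasing. By (P3) and (3), $-C\le h(S_k)\le C\log k$ for $k\ge3$.

For $n\le k\le2n$, put $D_k=-d\log n-h(v_k\mid x_k)$, and let $\bar D$ be the average of these numbers. By (3), $D_k\ge-C$. Also,

$$\gamma_k^2e^{-2h(p_k\mid x_k)/d}\asymp \frac{e^{2D_k/d}}{n\log^2n}.$$

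Summing (7) and applying Jensen's inequality gives

$$\log\Big(1+\frac{c\,e^{2\bar D/d}}{n\log^2n}\Big)\lesssim\frac{\log n}{n}.$$

Hence $\bar D\le C\log\log n$.

**Step 2: interpolation.** For $n\le k<2n$ and $t\in(k,k+1)$, let

$$X_t=x_k+(t-k)v_{k+1},\qquad V_t=v_{k+1}.$$

Write $\operatorname{avg}$ for the average over $t\in(n,2n)$. Let $U=x_k+\zeta$, where $\zeta\sim\mathcal N(0,n^{-2}I)$ is independent of the run. By (3), both $h(X_t\mid U)$ and $h(U\mid x_{k+1})$ are at most $-d\log n+C$. Conditioning further on $x_k$ gives

$$
\begin{aligned}
h(U\mid X_t)&\ge h(\zeta)\ge-d\log n,\\
h(x_{k+1}\mid U)&\ge h(v_{k+1}\mid x_k)\ge-d\log n-D_k-C.
\end{aligned}
$$

Apply the identity $h(Y)=h(U)+h(Y\mid U)-h(U\mid Y)$ to $Y=X_t$ and to $Y=x_{k+1}$. This yields

$$h(X_t)\le h(U)+C\le h(x_{k+1})+D_k+C.$$

Since $h(X_t,V_t)=h(x_{k+1},v_{k+1})$, we obtain $h(V_t\mid X_t)\ge-d\log n-D_k-D_{k+1}-C$. By Step 1,

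$$
\operatorname{avg}h(V_t\mid X_t)\ge-d\log n-C\log\log n.\tag{8}
$$

**Step 3: the total force along each axis.** By John's theorem, there are a point $z$ and a centered ellipsoid $E$ with $z+E\subset K_n\subset z+dE$. Use orthonormal coordinates along the axes of $E$, whose semi-axes are $\ell_i\le1$. Then $\operatorname{vol}K_n\lesssim\prod_i\ell_i$. Convexity, applied between $x$ and the points $z\pm\ell_ie_i\in K_n$, gives

$$
\ell_i|\partial_if(x)|\le n^{-1/2}+\langle\nabla f(x),x-z\rangle.\tag{9}
$$

By (5),

$$
\langle p_{k+1},x_{k+1}-z\rangle-\langle p_k,x_k-z\rangle=\mu_{k+1}\|v_{k+1}\|^2-\gamma_k\langle\nabla f(x_k)+\xi_k,x_k-z\rangle .
$$

Take expectations and sum over $n\le k<2n$. By (3), $\sum_k\gamma_k\mathbb E\langle\nabla f(x_k),x_k-z\rangle\lesssim n$. Since $\gamma_k\lesssim\sqrt n$, (9) now gives

$$
\sum_{n\le k<2n}\gamma_k\,\mathbb E|\partial_if(x_k)|\lesssim n/\ell_i.\tag{10}
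$$

**Step 4: the position is spread out.** Let $\pi_t$ be the density of $X_t$, and let $\Sigma_t(x)=\operatorname{Cov}(V_t\mid X_t=x)$. Write $\bar v=(1,v)\in\mathbb R^{1+d}$, with coordinates indexed from $0$. Define

$$A(t,x)=\pi_t(x)\,\mathbb E\big[\bar V_t\bar V_t^{\top}\mid X_t=x\big]\qquad(n<t<2n),$$

and $A=0$ at other times. This matrix field is integrable and positive semidefinite, and $\det A=\pi_t^{d+1}\det\Sigma_t$.

For a test function $\psi$ on $\mathbb R^{1+d}$, put $\psi_k=\psi(k,x_k)$. Integrating along the path gives

$$
\begin{aligned}
\iint A\nabla\psi&=\mathbb E\sum_{n\le k<2n}\bar v_{k+1}(\psi_{k+1}-\psi_k)\\
&=\mathbb E\Big[\bar v_{2n}\psi_{2n}-\bar v_{n+1}\psi_n-\sum_{n<k<2n}(\bar v_{k+1}-\bar v_k)\psi_k\Big].
\end{aligned}
$$

In the last sum, we may replace $v_{k+1}-v_k$ by its conditional mean

$$-\frac2{k+2}v_k-\frac{\gamma_k}{\mu_{k+1}}\nabla f(x_k).$$

Thus the divergence of row $0$ of $A$ has total variation at most $2$. By (3) and (10), the divergence of row $i\ge1$ has total variation $O(1/(n\ell_i))$. Serre's inequality (Lemma 3) gives

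$$
\operatorname{avg}\mathbb E\Big[\big(\pi_t(X_t)\det\Sigma_t(X_t)\big)^{1/d}\Big]=\frac1n\iint(\det A)^{1/d}\lesssim n^{-2}(\operatorname{vol}K_n)^{-1/d}.
$$

Take logarithms and use Jensen's inequality, together with $2h(V_t\mid X_t)\le\mathbb E\log\det\Sigma_t(X_t)+C$. We get

$$
\operatorname{avg}\big[2h(V_t\mid X_t)-h(X_t)\big]\le-2d\log n-\log\operatorname{vol}K_n+C.
$$

By (8), $\operatorname{avg}h(X_t)\ge\log\operatorname{vol}K_n-C\log\log n$. Finally, for $t\in(k,k+1)$,

$$h(S_{2n})\ge h(S_{k+1})\ge h(X_t)+h(V_t\mid X_t)+2d\log n.$$

Averaging this and using (8) once more proves the lemma. ∎

A lower bound on entropy does not by itself control very small probabilities. We therefore discard the small part of the law on which the density is large. By (P2), the remainder keeps its density bound at all later times.

*Proof of Lemma 1.* Let $\rho$ be the density of $S_{2n}$, and put

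$$Y_n=\log\big(\rho(S_{2n})\,n^d\operatorname{vol}K_n\big).$$

Lemma 2 says that $\mathbb EY_n\le C\log\log n$. To bound the negative part of $Y_n$, let

$$W=\max\{1,\ \|x_{2n}\|,\ \sqrt nf(x_{2n}),\ \|p_{2n}\|/n\}.$$

By (3), $\mathbb EW\lesssim\log n$. By (6), the condition $W\le\Lambda$ confines $S_{2n}$ to a set of volume $O(\Lambda^{2d}n^d\operatorname{vol}K_n)$. Hence

$$\mathbb P(Y_n<-t)\lesssim\Lambda^{-1}\log n+\Lambda^{2d}e^{-t}.$$

Choosing $\Lambda=e^{t/(2d+1)}$ bounds this probability by $\min\{1,Ce^{-t/(2d+1)}\log n\}$. Integrating over $t\ge0$ gives $\mathbb EY_n^-\lesssim\log\log n$. Consequently, $\mathbb EY_n^+\lesssim\log\log n$.

Now set $\vartheta=\theta/(d+2)$. For $1\le i\le1/\vartheta$, let

$$n_i=\lceil N^{i\vartheta}\rceil,\qquad G_i=\{Y_{n_i}\le\vartheta\log N\}.$$

We may assume $\vartheta<1$. By Markov's inequality, all the $G_i$ hold with probability $1-O(\log\log N/\log N)$.

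If $k<2n_1$, let $\Omega_k$ be the whole space. The claim follows from (P3), because $(k^{3/2}\log k)^d\lesssim N^{d\vartheta}k^d$.

Otherwise, let $i$ be the largest index with $2n_i\le k$. Then $k\le4N^\vartheta n_i$. Put

$$\Omega_k=G_i\cap\{x_{k-1}\in\Lambda K_{n_i}\},\qquad \Lambda=C\log^2N.$$

By (4) and (6), the second event contains $\mathcal C_N$. So $\mathbb P(\bigcap_k\Omega_k)\to1$.

By (P2), the law of $S_k$ restricted to $G_i$ has density at most $N^\vartheta/(n_i^d\operatorname{vol}K_{n_i})$. The same holds for its shear $(x_{k-1},p_k)$. Therefore

$$
\mathbb P\big(\Omega_k,\ (x_{k-1},v_k)\in B\big)\le N^\vartheta\Lambda^d(\mu_k/n_i)^d\sup_x\operatorname{vol}\{v:(x,v)\in B\}.
$$

The prefactor is $O(N^{(d+1)\vartheta}\Lambda^dk^d)$, which is at most $N^\theta k^d$ for large $N$. ∎

### 2.2 Accuracy at Termination

*Proof of Theorem 1(i).* Fix $b\in(a,a_*)$ and let $N=\lceil\varepsilon^{-2b}\rceil$. Let $\theta>0$ be small. Let $\Omega$ be the intersection of $\mathcal C_N$, the events of Lemma 1 for horizon $3N$ and exponent $\theta/2$, and the event

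$$
\Big\|\sum_{j=k}^{k'}\gamma_j\xi_j\Big\|\le\log N\,\Big(\sum_{j=k}^{k'}\gamma_j^2\Big)^{1/2}\quad\text{for all }1\le k\le k'\le3N.\tag{11}
$$

Sub-Gaussian tail bounds in each coordinate and a union bound show that (11) holds with probability tending to one. So $\mathbb P(\Omega)\to1$, uniformly over $\mathcal F$.

For small $\varepsilon$, (4) gives $f(x_k)\le\varepsilon^a$ for all $k\ge N$ on $\Omega$. It therefore suffices to show that

$$P:=\mathbb P\big(\Omega,\ \tau\le N,\ f(x_\tau)>\varepsilon^a\big)\to0.$$

Below, constants and powers of $\log N$ are absorbed into $N^{\theta/2}$.

**Value rule.** Let $k=\tau-m+1$. Each of $x_k,\dots,x_\tau$ has objective value at least $\varepsilon^a/2$. By convexity and (4), each has gradient norm at least $\Gamma=\varepsilon^a/(2\log N)$. Thus, for $k\le j\le\tau$, the point $x_j$ lies in the shell

$$\{y:\ |f(y)-f(x_{j-1})|\le\varepsilon,\ \|\nabla f(y)\|\ge\Gamma\}.$$

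Fix $k\le N$. For $j=k$ we also have $\|v_k\|\le(\log N)/k$. By Lemmas 1 and 4, these two conditions and $\Omega_k$ hold together with probability at most $N^{\theta/2}k\varepsilon/\Gamma$, up to logarithms.

For each later $j$, (11) gives $\|\xi_{j-1}\|\le\log N$. This places $x_j$ in a ball of radius $\alpha_{j-1}(\log N)/(j+1)$ whose center is determined by the past. By (P3) and Lemma 4, the conditional probability of landing in both this ball and the shell is at most $N^{3/2}\varepsilon/\Gamma$, up to logarithms. Multiplying and summing over $k$,

$$P\le N^{\theta+(3m+1)/2}\,\varepsilon^{m(1-a)}.$$

This tends to zero for small $\theta$, because $(3m+1)b+ma<m$.

**Step rule, $d=1$.** The same argument with the interval $[-\varepsilon,\varepsilon]$ in place of the shell gives $P\le N^{\theta+(3m+1)/2}\varepsilon^m$. This tends to zero because $(3m+1)b<m$.

**Step rule, $d=2$.** Patience only delays stopping. So here and in the next case, it suffices to bound $\mathbb P(\Omega,\tau\le N)$ for $m=1$. Lemma 1 and a union bound give $N^{3+\theta}\varepsilon^2$, which tends to zero because $b<1/3$.

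**Step rule, $d\ge3$.** Now short steps come in long runs, and a union bound would count each run many times. Suppose that $n\le\tau<2n$, where $2\le n\le N$ is a power of two. Put

$$J=\big\lfloor\min\{\varepsilon n^{7/4},\ \varepsilon^2n^3\}\big\rfloor.$$

Since $\varepsilon N\le1$, we have $J\le n$. On $\Omega$, for $n\le k\le3n$,

$$\|\nabla f(x_k)\|\le\sqrt{2Lf(x_k)}\lesssim n^{-1/4}\log N.$$

By (5) and (11), for $0\le j\le J$,

$$\|p_{\tau+j}\|\lesssim\big(\varepsilon n^2+Jn^{1/4}+\sqrt{Jn}\big)\log N\lesssim\varepsilon n^2\log N.$$

So at least $J+1$ indices $k\in[n,3n]$ satisfy $\|v_k\|\le C\varepsilon\log N$. Lemma 1 bounds the expected number of such indices on $\Omega$. By Markov's inequality,

$$
\mathbb P(\Omega,\ n\le\tau<2n)\le N^\theta\,\frac{n(\varepsilon n)^d}{J+1}\le N^\theta\big[n^{1/4}(\varepsilon n)^{d-1}+(\varepsilon n)^{d-2}\big].
$$

The sum over powers of two is $O\big(N^{\theta+d-3/4}\varepsilon^{d-1}+N^\theta(\varepsilon N)^{d-2}\big)$. It tends to zero for small $\theta$, because $b<(2d-2)/(4d-3)<1/2$. ∎

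### 2.3 Sharpness

The hard instances have one nearly flat coordinate, which carries the error. For the step rule with $d\ge3$, the other coordinates are oscillators with unrelated frequencies. The rule fires when all of them happen to turn at the same time.

*Proof of Theorem 1(ii).* Fix $b$ with $a_*<b<\min\{a,1/2\}$, and put

$$n=\lceil\varepsilon^{-2a_*}\rceil,\qquad N=\lceil\varepsilon^{-2b}\rceil,\qquad s=N^{-1/2}/\log N.$$

Take $x_0=0$ and

$$f(x)=s\Big(\sqrt{1+(x^{(1)})^2}-1\Big)+\frac12\sum_{i=2}^d\lambda_i\,(x^{(i)})^2 .$$

For the step rule with $d\ge3$, draw the numbers $\sqrt{\lambda_i/L}$ independently and uniformly from $[1/2,1]$. A lower bound on the probability averaged over these draws suffices. In all other cases, set $\lambda_i=0$. For small $\varepsilon$, the instance belongs to $\mathcal F$.

**Step 1: reduction to a hitting estimate.** The coordinates evolve independently. Up to time $N+m$, the first coordinates of the stochastic gradients have Kullback–Leibler divergence $O(Ns^2)=o(1)$ from pure noise. By Pinsker's inequality, at a cost $o(1)$ in probability, we may assume that the first coordinate is *free*, meaning that it is driven by noise alone.

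Its law then does not depend on $\varepsilon$. Since $\sum\alpha_k^2<\infty$, both $\varphi_k^{(1)}$ and its running average $x_k^{(1)}$ converge almost surely to a nondegenerate Gaussian. Thus

$$\mathbb P\Big(\inf_{k\ge k_0}|x_k^{(1)}|\ge1/k_0\Big)\to1\qquad(k_0\to\infty).$$

For fixed $k_0$, we have $\mathbb P(\tau\le k_0)\to0$. Indeed, $\varepsilon/s\to0$, and $|x_k^{(1)}|\ne|x_{k-1}^{(1)}|$ almost surely for $k\ge2$. Since $s/\varepsilon^a\to\infty$, it follows that

$$\mathbb P\big(\tau\le N+m,\ f(x_\tau)\le\varepsilon^a\big)\to0.$$

It remains to prove that $\mathbb P(\tau\le N+m)\gtrsim1$.

**Step 2: many short steps.** We track the first $q$ coordinates at a relative precision $r$, chosen as follows.

| Case | $q$ | $r$ |
|---|---|---|
| Value rule, or step rule with $d=1$ | $1$ | $n^{-1/2-1/(2m)}$ |
| Step rule with $d=2$ | $2$ | $n^{-1/2}$ |
| Step rule with $d\ge3$ | $d$ | $n^{-1/(4d-4)}$ |

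In each case $nr^q\ge1$. Let $w_k=\gamma_k\sqrt k\asymp k/\log k$. For $n\le k\le N$, let $A_k$ be the event that $|p_k^{(i)}|\le rw_k$ for all $i\le q$. For each oscillator, we also require $1\le\operatorname{Re}Z_k\le2$, with $Z_k$ as in Lemma 5.

A free coordinate of $p_k/w_k$ is a centered Gaussian with variance $\asymp1$. Given the run up to time $j<k$, its variance is $\gtrsim(k-j)/k$. Together with Lemma 5(a), this gives $\mathbb P(A_k)\asymp r^q$. We claim that, for $n\le j\le N$,

$$
\sum_{k=j}^N\frac{\mathbb P(A_k\mid A_j)}{kr^q}\lesssim\log N.\tag{12}
$$

The term $k=j$ is at most $1$. If $q\le2$, each other term is at most $Ck^{-1}(k/(k-j))^{q/2}\le C/(k-j)$. This proves (12) in these cases.

Let $q=d\ge3$. The angle in Lemma 5 has the form $\phi_{jk}=\sqrt{\lambda_i/L}\;\Theta_{jk}$. For $j<k\le2j$,

$$\Theta_{jk}\asymp(k-j)\bar\omega_j,\qquad \bar\omega_j=j^{-3/4}(\log j)^{-1/2}.$$

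By Lemma 5(a), conditioning on $A_j$ changes the density of each $\lambda_i$ by at most a constant factor. The coordinates remain independent under this conditioning.

First suppose that $k>2j$, or that $k\le 2j$ and $\Theta_{jk}\ge1$. Then each oscillator contributes a factor $O(r)$ to $\mathbb P(A_k\mid A_j)$. In the first case this is Lemma 5(c). In the second it follows from Lemma 5(b), because $\exp(-c\sin^2\phi_{jk}/\delta^2)$ has average $O(\delta)$ over $\lambda_i$. The free coordinate contributes $O(r\sqrt{k/(k-j)})$. So these terms of (12) are again $O(1/(k-j))$.

In the remaining case, $\Theta_{jk}<1$, and so $|\sin\phi_{jk}|\ge\Theta_{jk}/4$. Put $t=k-j$. Applying Lemma 5(b) to one oscillator gives

$$\mathbb P(A_k\mid A_j)\lesssim e^{-ct^2\bar\omega_j^2/r^2}+e^{-ctj\bar\omega_j^2}.$$

These terms contribute to (12) at most a constant times

$$
\frac1{jr^d}\Big(\frac r{\bar\omega_j}+\frac1{j\bar\omega_j^2}\Big)=\frac{\sqrt{\log j}}{j^{1/4}r^{d-1}}+\frac{\log j}{j^{1/2}r^d}\lesssim\log N.
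$$

Here we used $r^{d-1}=n^{-1/4}$ and $r^d\ge n^{-3/8}$. This proves (12).

Let $T=\sum_{k=n}^N\mathbf 1_{A_k}/(kr^q)$. Then $\mathbb ET\asymp\log(N/n)\asymp\log N$, and (12) gives $\mathbb ET^2\lesssim(\mathbb ET)^2$. By the Paley–Zygmund inequality, $T\ge\mathbb ET/2$ with probability bounded below. On that event, at least $cnr^q\log N$ of the events $A_k$ occur.

**Step 3: patience.** Let $\kappa=\min\{1,r\sqrt n\}$. Start a trial whenever $A_k$ occurs and no trial has started in the preceding $m-1$ steps. The trial succeeds if the first $q$ coordinates of $\xi_k,\dots,\xi_{k+m-2}$ are all at most $\kappa$ in absolute value. For $m=1$, every trial succeeds.

Given the past, a trial succeeds with probability $\gtrsim\kappa^{q(m-1)}$. In every row of the table, $nr^q\kappa^{q(m-1)}\ge1$. So the probability that $cnr^q(\log N)/m$ trials take place and all fail tends to zero. By Step 2, some trial succeeds with probability bounded below.

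During a successful trial, (5) changes each tracked coordinate of $p$ by $O(\gamma_k\kappa)=O(rw_k)$. For oscillators, this uses $\kappa=1$ and the fact that their positions are $O(1)$ on $A_k$. Hence, for $m$ consecutive steps, the tracked part of the step has norm $O(r/(n\log n))$. For large $n$, this is at most $r/n$.

For the step rule, the choice of $n$ gives $r/n\le\varepsilon$. For the value rule, each of these steps changes $f$ by at most $sr/n\le n^{-2-1/(2m)}\le\varepsilon$. In both cases, $\tau\le N+m$. ∎

*Proof of Proposition 1.* Take $x_0=R$ and $f(x)=\lambda x^2/2$. First let $\lambda=L$, and suppose that $v_k<0$ for all $k\ge2$. By (P1), $x_k\to0$, so $x_k$ is positive and decreasing. Then $-p_k=L\sum_{j<k}\gamma_jx_j$ is increasing, and

$$x_k=\sum_{j>k}\frac{-p_j}{\mu_j}\ge\frac{-p_k}{k+1}\ge\frac{Lx_k}{k+1}\sum_{j<k}\gamma_j .$$

This is impossible for large $k$, since $\sum_{j<k}\gamma_j\asymp k^{3/2}/\log k$. So $v_k\ge0$ for some $k\ge2$.

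For this $k$, we have $v_k<0$ when $\lambda>0$ is small. By continuity, $v_k=0$ for some $\lambda\in(0,L]$. Fix this $\lambda$. For all small $\varepsilon$, each rule then stops at a fixed index $j$ with $|x_j|=|x_{j-1}|$. If $x_j=0$, then $S_j=0$. This is impossible, because the updates (5) are invertible linear maps and $S_1\ne0$. ∎

## 3 Accuracy at termination based on existing results

For comparison, we record what follows from the estimates of [7] and the one-step bound (P3), without Lemma 1. We ignore logarithms, so error $\varepsilon^a$ corresponds to $N=\varepsilon^{-2a}$ iterations.

For the step rule, (P3) and a union bound give $\mathbb P(\tau\le N)\lesssim N(N^{3/2}\varepsilon)^{dm}$. For the value rule, the shell argument bounds the probability of an inaccurate stop before time $N$ by $N(N^{3/2}\varepsilon^{1-a})^m+o(1)$. These bounds vanish when

$$a<\frac{dm}{3dm+2}\qquad\text{and}\qquad a<\frac m{4m+2},$$

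respectively. Both thresholds are strictly smaller than those of Theorem 1, and the first never reaches $1/3$. Improving the logarithms in (1) would not change them.

## 4 Prior Arts

The closest work is [7], from which we take the method, the two rules and the Lyapunov inequality in (P1). Sharp time-uniform rates for SGD appear in [4] for strongly convex objectives and in [9] for convex objectives. Stopping rules with guarantees have been built from gradient estimates [10] and from confidence sequences [1, 2].

Prechelt [12] compares early stopping criteria empirically, including criteria with patience. Pesme, Dieuleveut and Flammarion [11] show that a different classical test, Pflug's convergence diagnostic, can fire too early. The oscillations behind Proposition 1 are well known for momentum methods [15].

The ingredients of our proofs come from several areas. Property (P2) reflects the conformal symplectic structure of momentum methods [8]. Lemma 3, and the idea of applying it to the mass–momentum tensor of a gas, are due to Serre [13, 14]. The transfer of randomness from velocity to position is also the theme of hypocoercivity [3, 16], which concerns convergence to a fixed equilibrium. Comparing hitting probabilities with occupation times is classical for random walks [6]. Lemma 5 is a standard averaging calculation for a slowly varying oscillator.

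## 5 Conclusion

We found the exact worst-case exponents that relate the tolerance to the final error of SGDM, for both classical rules, in every dimension and for every fixed patience. The proof combines the concentration estimates of [7] with a matching anti-concentration estimate.

Our results concern a fixed dimension and additive noise, and they do not identify logarithmic factors. Extending Lemma 1 to state-dependent noise would require a substitute for volume preservation.

## Appendix A. Auxiliary lemmas

**Lemma 3 (Serre).** *Let $A$ be an integrable field of symmetric positive semidefinite $(d+1)\times(d+1)$ matrices on $\mathbb R^{d+1}$. Suppose that the distributional divergence of row $i$ is a measure of total variation at most $M_i$, where $M_i>0$. Then*

$$\int(\det A)^{1/d}\le C_d\Big(\prod_{i=0}^dM_i\Big)^{1/d}.$$

*Proof.* Serre's compensated integrability theorem [13, 14] states that

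$$\int(\det A)^{1/d}\le C_d\,\|\operatorname{Div}A\|_{\mathrm{TV}}^{1+1/d}$$

for such fields with compact support. It extends to integrable fields by multiplying by cutoffs $\chi(\cdot/t)$ and letting $t\to\infty$, since the extra divergence has mass $O(\|A\|_{L^1}/t)$.

Apply it to $\tilde A(y)=(\det Q)^{-1}QA(Q^{-1}y)Q$, where $Q=\operatorname{diag}(1/M_i)$. Each row of $\tilde A$ has divergence of mass at most $1$, and $\int(\det\tilde A)^{1/d}=(\det Q)^{1/d}\int(\det A)^{1/d}$. ∎

**Lemma 4.** *Let $f$ be convex and differentiable, let $D$ be a ball of radius $r$, and let $t\in\mathbb R$ and $\Gamma>0$. Then*

$$\operatorname{vol}\{y\in D:\ |f(y)-t|\le\varepsilon,\ \|\nabla f(y)\|\ge\Gamma\}\le C_d\,r^{d-1}\varepsilon/\Gamma .$$

*Proof.* Each point of the set satisfies $\pm\partial_if\ge\Gamma/\sqrt d$ for some coordinate $i$ and some sign. On a line parallel to $e_i$, this inequality defines an interval, by convexity. On that interval, $f$ is monotone with slope at least $\Gamma/\sqrt d$ in absolute value. So $|f-t|\le\varepsilon$ holds there on a set of length at most $2\varepsilon\sqrt d/\Gamma$. Integrate over the lines that meet $D$, and sum over the $2d$ choices. ∎

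For the last lemma, consider (5) in one dimension with $f(x)=\lambda x^2/2$, $\lambda\in[L/4,L]$, $x_0=0$ and Gaussian noise. Put

$$
\omega_k=\sqrt{\lambda\gamma_k/\mu_k},\qquad\beta_k=\sqrt{\lambda\gamma_k\mu_k},\qquad\phi_{jk}=\sum_{j\le l<k}\omega_l,\qquad Z_k=\frac{\beta_kx_k+\mathrm ip_k}{\gamma_k\sqrt k}.
$$

For $0<r\le1$, let $E_k=\{1\le\operatorname{Re}Z_k\le2,\ |\operatorname{Im}Z_k|\le r\}$.

**Lemma 5.** *For large $j$, uniformly in $\lambda$ and $r$:*

*(a) $\mathbb P(E_j)\asymp r$.*

*(b) If $j<k\le2j$ and $\delta=r+\sqrt{(k-j)/k}$, then $\mathbb P(E_k\mid E_j)\lesssim(r/\delta)\exp(-c\sin^2\phi_{jk}/\delta^2)$.*

*(c) If $k>2j$, then $\mathbb P(E_k\mid E_j)\lesssim r$.*

*Proof.* Let $z_k=\beta_k^{1/2}x_k+\mathrm i\beta_k^{-1/2}p_k$ and $b_k=\frac12\log(\beta_{k+1}/\beta_k)=O(1/k)$. We have $\lambda\gamma_k/\beta_k=\beta_k/\mu_k=\omega_k=O(k^{-3/4})$. Without noise, (5) therefore reads

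$$
z_{k+1}=e^{-\mathrm i\omega_k}z_k+b_k\bar z_k+O(k^{-3/2}|z_k|).\tag{13}
$$

Put $\eta_k=b_k/(2\omega_k)$. Then $\eta_k=O(k^{-1/5})$ and $\eta_{k+1}-\eta_k=O(k^{-6/5})$. In the variable $y_k=z_k+\mathrm i\eta_k\bar z_k$, the coefficient $b_k$ is replaced by $b_k-2\eta_k\sin\omega_k=O(b_k\omega_k^2)$. Thus, for large $k$,

$$y_{k+1}=e^{-\mathrm i\omega_k}y_k+O(k^{-6/5}|y_k|).$$

It follows that the noiseless maps $z_j\mapsto z_k$ are uniformly bounded, and that they differ from multiplication by $e^{-\mathrm i\phi_{jk}}$ by $O(j^{-1/5})$. By (13), the difference is also $O((k-j)/k)$ when $k\le2j$.

The noise $\xi_l$ adds $-\gamma_l\beta_{l+1}^{-1/2}(\mathrm i+\omega_{l+1})\xi_l$ to $z_{l+1}$. Since $\gamma_l^2/\beta_{l+1}\asymp l^{-1/4}\log^{-3/2}(l+2)$,

$$\mathbb E|Z_k|^2\lesssim\frac{\beta_k}{k\gamma_k^2}\sum_{l<k}\frac{\gamma_l^2}{\beta_{l+1}}\lesssim1.$$

For $k/2\le l<k$, the coefficient of $\xi_l$ in $Z_k$ is a real number of size $\asymp k^{-1/2}$ times $\mathrm ie^{-\mathrm i\phi_{l+1,k}}+o(1)$. As $l$ decreases from $k-1$, the angles $\phi_{l+1,k}$ start at $0$ and grow by comparable increments that tend to zero. Their total range tends to infinity. This has two consequences.

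First, every direction in the plane receives variance $\gtrsim1$ from these noise terms. So $Z_k$ is a centered Gaussian with covariance between $cI$ and $CI$, which proves (a). The same lower bound holds given $Z_j$ when $j<k/2$, which proves (c).

Second, let $j<k\le2j$ and $u=(k-j)/k$. A fixed fraction of the indices $j\le l<k$ have $|\cos\phi_{l+1,k}|\ge1/2$. Given $Z_j$, the variable $\operatorname{Im}Z_k$ is therefore Gaussian with variance $\asymp u$ and mean

$$\operatorname{Im}(e^{-\mathrm i\phi_{jk}}Z_j)+O(u|Z_j|).$$

On $E_j$, the absolute value of this mean is at least $|\sin\phi_{jk}|-r-Cu$. The conditional probability of $[-r,r]$ is always $O(\min\{1,r/\sqrt u\})=O(r/\delta)$. This proves (b) when $|\sin\phi_{jk}|\le C'\delta$, for a large constant $C'$. Otherwise, the interval lies at distance at least $|\sin\phi_{jk}|/2$ from the mean. The Gaussian tail and density bounds then supply the exponential factor in (b). ∎
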